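# A dichotomy for the extension complexity of the multilinear polytope of hypergraphs with forbidden submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear polytope of a hypergraph $G=(V,E)$ is the convex hull of the binary points $z$ with $z_e=\prod_{v\in e}z_v$ for all $e\in E$. Del Pia and Khajavirad determined which of the classical types of acyclic hypergraphs give this polytope a polynomial-size extended formulation. We answer the same question for every class of hypergraphs, of arbitrary rank, that is defined by finitely many forbidden submatrices of the incidence matrix. Either a polynomial-size formulation can be constructed in polynomial time, or optimization over the class is NP-hard and some members need $2^{\Omega(\sqrt{|V|+|E|})}$ inequalities. The case that occurs can be read off the forbidden matrices. Our construction also applies to hypergraphs without long $\beta$-cycles, and thus extends the theorem for $\beta$-acyclic hypergraphs.

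## 1 Introduction

A *hypergraph* $G=(V,E)$ consists of a finite set $V$ of nodes and a set $E$ of subsets of $V$ of cardinality at least two, called edges. Its *rank* is the largest cardinality of an edge, and we write $n:=|V|+|E|$. Binary polynomial optimization over $G$ is the problem

$$\max\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_e\prod_{v\in e}z_v \;:\; z\in\{0,1\}^V\Big\}.\tag{BP}$$

With one new variable for each product, it becomes a linear problem over the *multilinear set*

$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\},$$

whose convex hull is the *multilinear polytope* $\mathrm{MP}_G$. A central question is for which hypergraphs $\mathrm{MP}_G$ has an extended formulation of size polynomial in $n$.

### 1.1 The multilinear polytope and hypergraph structure

If $G$ is a graph, then $\mathrm{MP}_G$ is the Boolean quadric polytope [26], and its extension complexity is governed by treewidth [1]. In [16], the authors prove related lower bounds for signed hypergraphs of bounded rank. For unbounded rank, large treewidth is no longer an obstruction. In [13], the authors describe $\mathrm{MP}_G$ for Berge-acyclic and $\gamma$-acyclic hypergraphs, and in [14] they give a polynomial-size extended formulation for $\beta$-acyclic hypergraphs. Problem (BP) is strongly NP-hard over $\alpha$-acyclic hypergraphs [12], so [14] completes the classification of the four classical acyclicity classes.

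Later work supplies further sufficient conditions. These include bounded incidence treewidth [7], bounded nest-set width or gap [16, 23], conditions on variable elimination [5], and conditions on decision diagrams [10]. Closely related problems can be solved along a given decomposition of bounded mim-width [27] or point-width [8]. These results do not locate the boundary of tractability.

Deleting a monomial removes a row of the edge-node incidence matrix of $G$, and fixing a variable to one removes a column. It is therefore natural to study classes defined by forbidden submatrices, that is, by forbidden induced subgraphs of the *incidence graph* $B_G$. This is the bipartite graph on $V\cup E$ in which $v$ and $e$ are adjacent if $v\in e$. For instance, a *$\beta$-cycle* of length $\ell\ge3$ is an induced cycle of length $2\ell$ in $B_G$, and $G$ is $\beta$-acyclic if it has none.

For satisfiability, a systematic study of classes of incidence graphs is proposed in [25]. In [11], the authors obtain a dichotomy under a stronger closure property, for which the tractable classes have bounded clique-width.

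### 1.2 Our contribution

A *configuration* is a 0/1 matrix $F$ whose rows stand for edges and whose columns stand for nodes. We identify it with its bipartite graph. A hypergraph *avoids* $F$ if no submatrix of its incidence matrix equals $F$ up to permuting rows and columns.

We call $F$ a *node-tripod* if each of its components is a tree with at most three leaves, and all its vertices of degree three are nodes. An *edge-tripod* is defined in the same way, with all vertices of degree three being edges. A disjoint union of paths is both. Our main result is the following.

**Theorem 1.** *Let $\mathcal F$ be a finite set of configurations, and let $\mathcal G$ be the class of hypergraphs that avoid every member of $\mathcal F$.*

1. *If $\mathcal F$ contains a node-tripod and an edge-tripod, possibly equal, then for $G\in\mathcal G$ a polynomial-size extended formulation of $\mathrm{MP}_G$ can be constructed in polynomial time. Moreover, (BP) is solvable in strongly polynomial time over $\mathcal G$.*
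2. *Otherwise, (BP) is strongly NP-hard over $\mathcal G$, and there are arbitrarily large $G\in\mathcal G$ for which every extended formulation of $\mathrm{MP}_G$ has $2^{\Omega(\sqrt n)}$ inequalities.*

Part 2 is a subdivision argument in the style of Alekseev [3]. The substance lies in part 1, where rank, incidence treewidth and the length of $\beta$-cycles may all be unbounded. We derive it from a general sufficient condition, *$\varepsilon$-tameness* (Definition 2). Roughly, a graph is tame if it can be cut in a balanced way by hitting a family of sets that are often adjacent to one another. The separators themselves may be arbitrarily large.

**Theorem 2.** *Fix $\varepsilon>0$. If $B_G$ is $\varepsilon$-tame, then a polynomial-size extended formulation of $\mathrm{MP}_G$ with coefficients in $\{0,\pm1\}$ can be constructed in polynomial time, and (BP) is solvable in strongly polynomial time.*

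Let $T_t$ be the tree formed by a center and three arms of $t$ vertices each.

**Theorem 3.** *For every $t$ there is $\varepsilon>0$ such that a bipartite graph is $\varepsilon$-tame if (a) it has no induced $T_t$, or (b) it has no induced cycle longer than $t$, or (c) it has mim-width at most $t$.*

By (b), Theorem 2 covers all hypergraphs whose $\beta$-cycles have bounded length. These include the $\beta$-acyclic hypergraphs and those of bounded nest-set width [23]. By (c), it covers bounded incidence treewidth and bounded mim-width, and no decomposition has to be supplied.

Fixing variables is a standard way to decompose a multilinear set. The difficulty is to keep the number of subproblems polynomial, which we do in two steps. First, we show that every binary point is compatible with a separator described by a constant number of nodes and edges. Second, we show how to discard the descriptions of old separators as the recursion proceeds.

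Several ideas are borrowed from work on stable sets. Vertices adjacent to many paths drive the quasi-polynomial algorithms for graphs without long induced paths, cycles or subdivided claws [18, 19, 20], and the two stages of Proposition 1 resemble the two branching rules of [20]. See also [9], where large induced bicliques are excluded as well. Replacing a separator by a simple superset comes from the container method [2]. Linear programming duality is combined with $\varepsilon$-nets in [4] and, for stable sets, in [6].

**Outline.** In Section 2, we turn recursive decompositions of multilinear sets into extended formulations. In Section 3, we define tame graphs and prove Theorem 3. In Section 4, we construct separators with short descriptions. In Section 5, we combine them to prove Theorem 2. In Section 6, we prove Theorem 1.

## 2 Decomposability of multilinear sets

In this section, we reduce our task to finding polynomially many ways of splitting the incidence graph.

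We identify a vertex set $X$ of a graph with the subgraph it induces. We write $N[X]$ for $X$ together with its neighbors, and $N(X):=N[X]\setminus X$. Two sets $X,Y$ *touch* if $N[X]\cap Y\neq\emptyset$, and are *anticomplete* otherwise. Connected sets are nonempty.

Throughout, $B$ is a bipartite graph with sides $V$ and $E$, whose vertices we call nodes and edges. We write $e\cap e'$ for the set of nodes adjacent to both $e$ and $e'$. The multilinear polytope of a disjoint union is a Cartesian product, so we may assume that $B_G$ is connected.

For $C\subseteq V\cup E$ and $I\subseteq V$, let $z^{C,I}\in\{0,1\}^{V\cup E}$ be the indicator vector of $C\setminus N[I\cap C]$. Then $\mathcal S_G=\{z^{V\cup E,I}: I\subseteq V\}$, where $I$ is the set of nodes with value zero.

A *split* of a connected set $C$ is a triple $\sigma=(C,S,J)$ such that

$$\emptyset\ne S\subseteq C,\qquad J\subseteq S\cap V,\qquad S\cap E=N(J)\cap C.$$

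If $C$ is a single edge, we also regard $(C,C,\emptyset)$ as a split. The *parts* of $\sigma$ are the components of $C\setminus S$, and $\chi_\sigma$ is the indicator vector of $S\setminus N[J]$. The split *agrees* with $I$ if $I\cap S=J$. In that case

$$z^{C,I}=\chi_\sigma+\sum_{C'\text{ part of }\sigma}z^{C',I},\tag{1}$$

because the neighbors in $C$ of an edge of a part $C'$ all lie in $C'\cup(S\setminus J)$.

A family $\Sigma$ of splits is *complete* if, for every $I\subseteq V$, one can split $V\cup E$, then its parts, and so on until no part is left, using only members of $\Sigma$ that agree with $I$. The next lemma is the usual passage from dynamic programs to extended formulations [24, 7].

**Lemma 1.** *Let $\Sigma$ be a complete family of splits of $B_G$. Then $\mathrm{MP}_G$ is the set of vectors $z=\sum_{\sigma\in\Sigma}\lambda_\sigma\chi_\sigma$ such that $\lambda\ge0$ and*

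$$\sum_{\sigma\text{ splits }C}\lambda_\sigma-\sum_{\sigma\text{ has part }C}\lambda_\sigma=\begin{cases}1&\text{if }C=V\cup E,\\0&\text{otherwise,}\end{cases}$$

*for every set $C$ that occurs in $\Sigma$. Moreover, (BP) can be solved with $O(n|\Sigma|)$ additions and comparisons.*

*Proof.* By (1), the splits used for $I$ give a solution with $z=z^{V\cup E,I}$.

Conversely, let $\lambda$ be a solution, and let $y_C$ be the first sum above. Starting from $V\cup E$, split each set $C$ that is reached by $\sigma$ with probability $\lambda_\sigma/y_C$. By induction on decreasing $|C|$, the set $C$ is reached with probability $y_C$. Hence $\sigma$ is used with probability $\lambda_\sigma$. By (1), the vectors $\chi_\sigma$ of the splits used sum to $z^{V\cup E,I}$, where $I$ is the union of their sets $J$. Thus $z$ is the expectation of a random point of $\mathcal S_G$.

Finally, (BP) is solved by the recursion $f(C)=\max_\sigma\big(c^\top\chi_\sigma+\sum_{C'}f(C')\big)$ over the splits $\sigma$ of $C$ and their parts $C'$, where $\max\emptyset=-\infty$. ∎

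## 3 Tame graphs

In this section, we define tameness and prove Theorem 3. All measures are probability measures on finite sets. We often use the following consequence of Jensen's inequality, applied twice. If $x,x_1,\dots,x_a$ have one distribution, $y,y_1,\dots,y_b$ have another, and all are independent, then for every relation $\mathcal E$,

$$\Pr[\mathcal E(x_i,y_j)\text{ for all }i,j]\ \ge\ \Pr[\mathcal E(x,y)]^{ab}.\tag{2}$$

The *density* of a measure on the vertices of a graph is the probability that two independent samples are adjacent.

**Definition 1.** A family $\mathcal Y$ of vertex sets is *$\varepsilon$-dense* if there are measures $\nu_Y$ supported in $Y$, for $Y\in\mathcal Y$, such that every convex combination of them has density at least $\varepsilon$. A set *pierces* $\mathcal Y$ if it meets every member.

An *induced minor* of a graph has pairwise disjoint connected sets as its vertices, two being adjacent if they touch.

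**Definition 2.** A graph is *$\varepsilon$-tame* if the following holds for every induced minor $H$. Let $w$ be a measure on the vertices of $H$, called the *weight*, with $w(u)\le\varepsilon$ for all $u$. Let $\mathcal Z$ be a collection of vertex sets such that every $\varepsilon$-dense family in $H$ is pierced by a member of $\mathcal Z$. Then there are $Z_1,Z_2\in\mathcal Z$ such that every component of $H-(Z_1\cup Z_2)$ has weight at most $1-\varepsilon$.

An $\varepsilon$-tame graph is also $\varepsilon'$-tame for $0<\varepsilon'<\varepsilon$. Dense families typically arise as follows.

**Lemma 2.** *A family of connected sets, each with at least $2$ and at most $b$ vertices and no $m+1$ of them pairwise anticomplete, is $(mb)^{-2}$-dense.*

*Proof.* Use the uniform measures, and take any distribution on the family. Among $m+1$ independent samples some two touch. Hence two samples touch with probability at least $m^{-2}$. When they do, some vertex of one is adjacent to some vertex of the other. ∎

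### 3.1 Rings and spiders

A *ring* of length $m\ge4$ is a cyclic sequence of $m$ connected sets in which two sets touch exactly when they are consecutive. A *spider* of length $t$ consists of connected sets $X$ and $X^a_j$, for $a\in[3]$ and $j\in[t]$, in which two sets touch exactly when they are consecutive in one of the sequences $X,X^a_1,\dots,X^a_t$. Rings and spiders of an induced minor lift to the original graph.

**Lemma 3.** *A graph with a ring of length $m$ has an induced cycle of length at least $m$.*

*Proof.* Let $X_1,\dots,X_m$ be the ring, and let $Y:=X_3\cup\dots\cup X_{m-1}$. Take shortest paths from $N[X_1]$ to $N[Y]$ inside $X_2$ and inside $X_m$. They are anticomplete and avoid $X_1\cup Y$. Join their first vertices by a shortest path through $X_1$, and their last vertices by a shortest path through $Y$. The result is an induced cycle. Its portion in $Y$ runs from $X_3$ to $X_{m-1}$, and so has at least $m-3$ vertices. ∎

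In particular, a graph with no ring longer than $t\ge3$ has the following property.

(∗) *If a connected set touches the vertices $p_a$ and $p_b$ of an induced path $p_1p_2\cdots$, where $a<b$, and touches no vertex between them, then $b-a<t$.*

**Lemma 4.** *A bipartite graph with a spider of length $t+1$ has an induced $T_t$.*

*Proof.* For $a\in[3]$, take a shortest path $P^a$ from $N[X]$ to $X^a_{t+1}$ inside $\bigcup_jX^a_j$. It has at least $t+1$ vertices. Its first vertex $x_a$ lies in $N(X)$, and the others lie outside $N[X]$.

Let $F$ be a minimal connected subset of $X\cup\{x_1,x_2,x_3\}$ that contains $x_1,x_2,x_3$. It consists of a shortest $x_1$–$x_2$ path $P$ in $F$ and a shortest path in $F$ from $x_3$ to $N[P]$. If $x_3\notin P$, the end of the second path has only one neighbor on $P$. Indeed, two such neighbors would be nonadjacent, and the vertices between them could be deleted from $F$. Hence $F\cup P^1\cup P^2\cup P^3$ is an induced tree with three leaves, and it contains $T_t$. ∎

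### 3.2 Balanced separators

**Proposition 1.** *For every $t\ge3$ there is $\varepsilon>0$ such that a graph is $\varepsilon$-tame if (I) it has no spider of length $t$, or (II) it has no ring longer than $t$.*

*Proof.* Let $H,w,\mathcal Z$ be as in Definition 2. Then $H$ also satisfies (I) or (II). Set

$$m:=3t+4,\qquad p:=6^{-m^2}m^{-4},\qquad \varepsilon:=\frac{p}{2(4t+3)^2}.$$

For a connected set $Y$ and $z\in Y$, let $Y(z,j)$ be the ball of radius $j$ around $z$ in the graph $Y$. We call $Y$ *central* if $w(Y)\ge1/6$ and there is $z_Y\in Y$ such that:

- in case (I), $Y=Y(z_Y,3t)$;
- in case (II), every component of $Y\setminus Y(z_Y,3t)$ has weight at most $p/4$.

**Claim 1.** *The central sets form an $\varepsilon$-dense family.*

*Proof of claim.* For central $Y$ and $\tau\in Y$, fix a shortest path $L(Y,\tau)$ from $z_Y$ to $\tau$ in $Y$. Let $L^0(Y,\tau)$ consist of its first $4t+2$ vertices, or all of them if there are fewer, and one fixed neighbor of $z_Y$ in $Y$. For $\tau\notin Y$, both sets are empty. To sample from $\nu_Y$, draw $\tau$ from $w$ conditioned on $Y$, and then a uniform vertex of $L^0(Y,\tau)$.

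Take any distribution on central sets. Independently sample $Y_1,\dots,Y_m$ from it and $\tau_1,\dots,\tau_m$ from $w$. By (2), with probability at least $6^{-m^2}$ all the sets $L_{ij}:=L(Y_i,\tau_j)$ are nonempty. Two of them with the same $i$ or the same $j$ then intersect.

Suppose all other pairs were anticomplete, and view the $L_{ij}$ as the edges of $K_{m,m}$. A cycle of length $2t$ would give a ring of length $2t$. A subgraph $T_{t+1}$ would give a spider of length $t$, with $X$ the union of the three sets at the center. This contradicts (II) or (I). By the union bound, two independent samples $L(Y,\tau)$ and $L(Y',\tau')$ therefore touch with probability at least $p$.

Next, fix a central $Y$ and a connected set $X$. Call $\tau$ *exceptional* if $X$ touches $L(Y,\tau)$ but not $L^0(Y,\tau)$. We show that the exceptional vertices have weight at most $p/4$. In case (I) there are none. In case (II), suppose that exceptional $\tau,\tau'$ lie in different components of $Y\setminus Y(z_Y,3t)$, and write $L(Y,\tau)=v_0v_1\cdots$. The connected set $X\cup L(Y,\tau')$ touches $v_0$ and some $v_j$ with $j\ge4t+2$. It touches none of $v_{3t+2},\dots,v_{4t+1}$, contradicting (∗). So all exceptional vertices lie in one component, as required.

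Applying this to each of the two samples in turn, $L^0(Y,\tau)$ and $L^0(Y',\tau')$ touch with probability at least $p/2$. Conditioning on $\tau\in Y$ and $\tau'\in Y'$ only increases this probability. These sets are connected and have between $2$ and $4t+3$ vertices, so the density is at least $\varepsilon$. ⋄

Let $Z_1\in\mathcal Z$ pierce the central sets. We may assume that $H-Z_1$ has a component $Y$ of weight greater than $1-\varepsilon$. No subset of $Y$ is central. It suffices to find two subsets of $Y$ of weight at least $\varepsilon$, and an $\varepsilon$-dense family with a member inside every connected subset of $Y$ that meets both. We can then let $Z_2$ pierce this family.

*Case (I).* A *leg* of a connected set $X$ is an induced path with $t$ vertices, the first in $N(X)$ and the others outside $N[X]$. No three legs of $X$ are pairwise anticomplete, so they form an $\varepsilon$-dense family by Lemma 2.

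Every ball of radius $3t$ in $Y$ has weight less than $1/6$. Fix $z\in Y$, and let $j$ be minimal with $w(Y(z,j))\ge1/3$. Then $j>3t$. For each vertex at distance between $j$ and $j+t$ from $z$, take a shortest path to it from $z$. The vertices of this path at distances $j-t+1,\dots,j$ form a leg of $Y(z,j-t)$.

A maximal anticomplete set of these legs has at most two members, and every other leg touches one of them. Hence the vertices at distance between $j$ and $j+t$ lie in two balls of radius $3t$, and have weight less than $1/3$. It follows that $Y\setminus Y(z,j+t)$ has weight greater than $1/3-\varepsilon\ge\varepsilon$. Every connected subset of $Y$ that meets both this set and $Y(z,j)$ contains a leg of $Y(z,j)$.

*Case (II).* Partition $Y$ into layers by distance from a fixed vertex. Let $j$ be maximal such that the layers $j,j+1,\dots$ together have a component $Y^*$ of weight greater than $1/2$. Let $S$ be the part of $Y^*$ in layer $j$. Every component of $Y\setminus S$ has weight at most $1/2$.

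Any $u,u'\in S$ are at distance at most $t$ in $Y$. To see this, we may assume $j\geq2$, and that $u,u'$ have distinct nonadjacent neighbors $x,x'$ in layer $j-1$. The vertices of a shortest $x$–$x'$ path through $Y^*$ form a ring with the union of the layers below $j-1$. So this path has at most $t-1$ vertices.

Fix $z\in S$. All components of $Y\setminus Y(z,t)$ have weight at most $1/2$. Since $Y$ is not central, some component $Y_1$ of $Y\setminus Y(z,3t)$ has weight greater than $p/4\ge\varepsilon$. Let $Y_2$ be obtained from $Y$ by deleting the component of $Y\setminus Y(z,t)$ that contains $Y_1$. Then $Y_2$ is connected and has weight at least $\varepsilon$.

A *link* is an induced path in $Y$ that meets $N[Y_1]$ exactly in its first vertex and $N[Y_2]$ exactly in its last. Every connected subset of $Y$ meeting $Y_1$ and $Y_2$ contains a link, and every link has at least $2t$ vertices. A *window* is a subpath of a link with $t+2$ vertices. Every link $P$ touches every window, by (∗) applied to the connected set $Y_1\cup P\cup Y_2$.

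We choose one window in each link, one link at a time, so that the chosen windows pairwise touch. The first choice is arbitrary. Let $P=p_1p_2\cdots$ be the next link. For each window chosen so far, consider the last index at which it touches $P$. Let $a$ be the smallest of these indices, attained by the window $K_0$. For any chosen window $K$, let $b\ge a$ be the first such index at which $K$ touches $P$. Property (∗) for $K\cup K_0$ gives $b-a<t$. Hence a window of $P$ that contains all existing $p_i$ with $a\le i<a+t$ touches every earlier window.

By Lemma 2, the chosen windows form an $\varepsilon$-dense family. ∎

*Proof of Theorem 3.* Parts (a) and (b) follow from Lemmas 3 and 4 and Proposition 1.

For (c), recall that mim-width at most $t$ means the following. The vertices are the leaves of a tree of maximum degree three, and for each cut defined by an edge of this tree, the graph of crossing adjacencies has no induced matching of size $t+1$. In particular, no $t+1$ pairwise anticomplete connected sets all meet both sides of the cut.

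Given $H$ and $w$, represent each vertex of $H$ by one of its elements. If $\varepsilon\le1/3$, some cut leaves weight at most $2/3$ on each side. The adjacent pairs of $H$ that cross this cut are $(2t)^{-2}$-dense by Lemma 2. Once they are pierced, every component lies on one side. ∎

## 4 Separators with short descriptions

In this section, we show that dense families can be pierced by sets that are easy to describe and compatible with a given binary point.

A *basic set* is a set $N[v]$ with $v\in V$, or a set $e\cap e'$ with $e,e'\in E$, possibly equal. The *order* $\|Z\|$ of a union $Z$ of basic sets is the least number of basic sets whose union is $Z$. For a vertex $u$, let $\Gamma(u)$ be the basic set $N[u]$ if $u$ is a node, and $u\cap u=N(u)$ if $u$ is an edge. For $I\subseteq V$, an *$I$-set* is a union of sets $N[v]$ with $v\in I$ and sets $e\cap e'$ disjoint from $I$.

### 4.1 Piercing dense families

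Let $K^*_q$, for $q\ge2$, be the graph obtained from $K_{q,q}$ by subdividing every edge once.

**Lemma 5.** *An $\varepsilon$-tame graph has no induced $K^*_q$ with $q=\lceil10/\varepsilon^2\rceil$.*

*Proof.* Let $H=K^*_q$, with the uniform weight on its $2q$ branch vertices. Each subdivision vertex has two neighbors, so a measure of density at least $\varepsilon$ gives mass at least $\varepsilon/4$ to some branch vertex.

By the minimax theorem, for each $\varepsilon$-dense family there is a measure on the branch vertices such that every member contains a vertex of mass at least $\varepsilon/4$. So at most $4/\varepsilon$ branch vertices pierce the family. But deleting at most $8/\varepsilon$ branch vertices leaves a component of weight greater than $1-\varepsilon$. ∎

We use two standard facts. A set system on $j$ points that shatters no set of size $D$ has at most $(j+1)^D$ members [28]. For any measure on such a system, some set of points of size bounded in terms of $D$ and $\delta$ meets all members of mass at least $\delta$ [21].

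**Lemma 6.** *Suppose $B$ has no induced $K^*_q$. Let $\Omega$ be a finite set containing a set $M$ of vertices of $B$. Let $\mathcal H$ be a family of subsets of $\Omega$, each a singleton or the intersection of $M$ with a basic set. Consider finitely many measures on $\Omega$ such that each convex combination of them gives mass at least $\delta$ to some member of $\mathcal H$. Then the union of a number of members of $\mathcal H$, bounded in terms of $q$ and $\delta$, meets the support of each of the measures.*

*Proof.* By the minimax theorem, there is a measure $\lambda$ on $\mathcal H$ such that $\sum_h\lambda(h)\nu(h)\ge\delta$ for each given $\nu$. The support of $\nu$ therefore contains an $x$ for which $\mathcal H_x:=\{h\in\mathcal H:x\in h\}$ has $\lambda$-mass at least $\delta$. It remains to bound the size of a subfamily of $\mathcal H$ shattered by the sets $\mathcal H_x$.

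No $2q$ vertices on one side of $B$ are shattered by the neighborhoods of the other side, since this would give an induced $K^*_q$. Any $j$ members of $\mathcal H$ are defined by at most $j$ nodes or single elements, and at most $2j$ edges. So the sets $\mathcal H_x$ have at most $j+1+2(2j+1)^{2q}$ traces on them. This is less than $2^j$ once $j$ is large in terms of $q$. ∎

**Lemma 7.** *For all $q,s\ge2$ and $\alpha>0$ there is $\delta>0$ with the following property. Suppose $B$ has no induced $K^*_q$, and let $I\subseteq V$. Let $\mu$ be a measure such that, for independent samples $x,y$, with probability at least $\alpha$ the sample $x$ is a node and $y$ is an edge adjacent to it. Then one of the following holds:*

- *$\mu(N[v])\ge\delta$ for some $v\in I$;*
- *the support of $\mu$ contains edges $e_1,\dots,e_s$, not necessarily distinct, with $e_i\cap e_j\cap I=\emptyset$ for all $i\ne j$ and $\mu(e_1\cap\dots\cap e_s)\ge\delta$.*

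*Proof.* Treat a sample that is not an edge as the empty set. Let $\eta$ be the probability that two samples have a common node in $I$. Set $\eta_0:=\alpha^s/s^2$ and $\delta:=\min\{\alpha^s/2,\ \eta_0^{q^2}/(2q^3)\}$.

By (2), the expected mass of the intersection of $s$ samples is at least $\alpha^s$. If $\eta\le\eta_0$, then some two of them share a node of $I$ with probability at most $\alpha^s/2$, and the second outcome holds.

Suppose that $\eta>\eta_0$ and the first outcome fails. Sample $f_1,\dots,f_q,g_1,\dots,g_q$. By (2), with probability at least $\eta^{q^2}$ every set $f_i\cap g_j\cap I$ contains a node $v_{ij}$, which we choose as a function of $(f_i,g_j)$. The probability that some $v_{ij}$ lies in one of the other $2q-2$ samples is less than $2q^3\delta\le\eta^{q^2}$. So with positive probability we obtain an induced $K^*_q$, a contradiction. ∎

Lemma 7 with $s=2$ and Lemma 6 give the following.

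**Corollary 1.** *If $B$ has no induced $K^*_q$ and $I\subseteq V$, then every $\alpha$-dense family in $B$ is pierced by an $I$-set whose order is bounded in terms of $q$ and $\alpha$.*

### 4.2 Separating connected sets

In the rest of this section, $B$ is $\varepsilon$-tame and all constants depend only on $\varepsilon$. By Lemma 5, the preceding results apply.

Given $I\subseteq V$, we call a pair of edges $e,e'$ *resolved* by an $I$-set $Z$ if $e\cap e'\subseteq Z$, and every connected set that has at least two vertices and avoids $Z$ is anticomplete to $e$ or to $e'$.

**Lemma 8.** *There are constants $s$ and $\kappa_0$ with the following property. If $e_1,\dots,e_s$ are edges with $e_i\cap e_j\cap I=\emptyset$ for all $i\ne j$, then some pair $e_i,e_j$ with $i\neq j$ is resolved by an $I$-set of order at most $\kappa_0$.*

*Proof.* Let $\kappa_0$ be twice the bound of Corollary 1 for $\alpha=\varepsilon$, and let $s>\kappa_0/\varepsilon$. If $e_i=e_j$ for some $i\ne j$, take $Z=e_i\cap e_j$.

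Otherwise, apply tameness to $B$ with the uniform weight on $e_1,\dots,e_s$. We obtain an $I$-set $Z$ with $\|Z\|\le\kappa_0$, formed by at most $\kappa_0$ sets of the two allowed kinds, such that no component of $B-Z$ has weight above $1-\varepsilon$. Each of these sets contains at most one $e_i$, so $w(Z)<\varepsilon$. Hence two of the edges lie in different components of $B-Z$, and $Z$ resolves this pair. ∎

**Lemma 9.** *There are constants $m$ and $\delta>0$ with the following property. If $R_1,\dots,R_m$ are pairwise anticomplete connected sets and $w$ is a measure on $\bigcap_iN(R_i)$, then $w(N(u))\ge\delta$ for some $u\in\bigcup_iR_i$.*

*Proof.* At the cost of a factor two, we may assume that the support $X$ of $w$ lies on one side of $B$. We may also assume $w(x)\le\varepsilon$ for all $x$, since otherwise a neighbor of $x$ in $R_1$ will do.

Let $H$ be the subgraph induced by $X\cup\bigcup_iR_i$. Every adjacent pair in $H$ has a vertex in $\bigcup_iR_i$. So a measure of density at least $\varepsilon$ gives mass at least $\varepsilon/2$ to some $\Gamma(u)$ with $u\in\bigcup_iR_i$. By Lemma 6 and tameness, a constant number $a$ of such sets have a union $Z$ that leaves no component of weight above $1-\varepsilon$.

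Take $m:=a+1$. Then some $R_i$ avoids $Z$, and $R_i\cup(X\setminus Z)$ is connected. Thus $w(Z)\ge\varepsilon$, and one of the sets has weight at least $\varepsilon/a$. ∎

Let $C$ be connected and $I\subseteq V\cap C$. A set $Z$ is *admissible* if it is the union of an $I$-set and of sets $N[v]$ with $v\in V\setminus N[C]$. Writing $J:=Z\cap I$, we then have

$$N[J]\subseteq Z\qquad\text{and}\qquad (Z\cap C)\setminus N[J]\subseteq V\setminus I.\tag{3}$$

We can now state the result that drives our construction.

**Proposition 2.** *There is an integer constant $\kappa\geq1$ with the following property. Let $C$ be connected, $I\subseteq V\cap C$, and $C\subseteq M\subseteq N[C]$. Let $R_1,\dots,R_r$, with $r\ge1/\varepsilon$, be connected sets that are anticomplete to $C$ and to each other. Then there are an admissible set $Z$, a set $X\subseteq Z\cap M$, and a set $U$ with*

$$\|Z\|\le\kappa,\qquad |U|\le\kappa,\qquad Z\cap I\subseteq U\subseteq M\cup\textstyle\bigcup_iR_i,$$

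*such that for every connected $A\subseteq C\setminus Z$ with $|A|\ge2$:*

*(a) $X\subseteq N\big[U\setminus N[A]\big]$;*

*(b) the component of $M\setminus X$ containing $A$ touches at most $(1-\varepsilon)r+\kappa$ of the sets $R_i$.*

*Proof.* Let $H$ be the induced minor formed by the vertices of $M$ and one vertex $\rho_i$ for each $R_i$, with the uniform weight on the $\rho_i$. Let $\mathcal H$ consist of the singletons $\{\rho_i\}$ and the intersections with $M$ of the following sets:

- $\Gamma(u)$, for $u\in I\cup\bigcup_iR_i$;
- $e\cap e'$, for pairs $e,e'\in M$ that are resolved by an $I$-set $Z_{ee'}$ as in Lemma 8.

We show that every measure $\mu$ on $H$ of density at least $\varepsilon$ gives some member of $\mathcal H$ a mass bounded below by a positive constant. If two samples are adjacent vertices of $M$ with probability at least $\varepsilon/2$, this follows from Lemmas 7 and 8.

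Otherwise, with probability at least $\varepsilon/4$, the first sample lies in $M$ and the second is an adjacent $\rho_i$. Let $m$ be as in Lemma 9, put $\eta:=(\varepsilon/4)^m$, and take $m$ samples. Record the mass of their common neighbors if they are all of the form $\rho_i$, and zero otherwise. By (2), the expectation is at least $\eta$. If some $\rho_i$ has mass at least $\eta/m^2$, we are done. If not, some $\rho_i$ is repeated with probability at most $\eta/2$. So there are $m$ distinct sets $R_i$ whose common neighbors have mass at least $\eta/2$, and Lemma 9 gives a suitable $\Gamma(u)$.

By Lemma 6 and tameness, deleting a constant number of members of $\mathcal H$ leaves at most $(1-\varepsilon)r$ vertices $\rho_i$ in each component. Let $X$ be the set of deleted vertices of $M$. Let $Z$ be the union of the corresponding sets $\Gamma(u)$ and $Z_{ee'}$. Let $U$ consist of the corresponding vertices $u,e,e'$ and of $Z\cap I$. Then $Z$ is admissible, $X\subseteq Z$, and $\|Z\|$ and $|U|$ are bounded by a constant.

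Property (b) holds because only a constant number of the $\rho_i$ were deleted. For (a), each chosen $u$ lies outside $N[A]$, since either $N[u]\subseteq Z$ or $u\notin N[C]$. In each chosen pair, $e$ or $e'$ lies outside $N[A]$, since the pair is resolved. ∎

## 5 Extended formulations and tame hypergraphs

In this section, we construct a complete family of splits of polynomial size. If we simply deleted the sets $Z$ of Proposition 2, the description of a subproblem would grow with the depth of the recursion. We therefore delete only the portion of $Z$ that is needed, and restore the rest.

### 5.1 Hulls

Let $D$ be a vertex set, let $O\subseteq D$, and let $A\subseteq D$ be connected. Let $W=W(D,O,A)$ be the union of the components of $D\setminus N[A]$ that meet $O$. We define $\operatorname{hull}(D,O,A)$ as the component of $D\setminus N[W]$ that contains $A$. Directly from the definition,

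$$N\big(\operatorname{hull}(D,O,A)\big)\cap D\ \subseteq\ N(W)\cap D\ \subseteq\ N(A).\tag{4}$$

**Lemma 10.** *Let $C\subseteq D\subseteq D'$ and $O\subseteq O'$. Let $A,A'$ be anticomplete connected sets such that $K:=\operatorname{hull}(D,O,A)$ and $K':=\operatorname{hull}(D',O',A')$ are contained in $C$. Then $K$ and $K'$ are anticomplete, or one contains the other.*

*Proof.* Let $W,W'$ be the sets that define the two hulls. Then $K$ is a component of $C\setminus N[W]$, and $K'$ is a component of $C\setminus N[W']$. Since $A'$ is a connected subset of $D\setminus N[A]$, it is either anticomplete to $W$ or contained in $W$.

In the first case $W\subseteq W'$. So $K'$ is a connected subset of $C\setminus N[W]$, and it is contained in $K$ or anticomplete to $K$.

In the second case $K$ is a connected subset of $D'\setminus N[A']$. If $K\subseteq W'$, then $K$ is anticomplete to $K'$. Otherwise $K$ is a connected subset of $C\setminus N[W']$, and it is contained in $K'$ or anticomplete to $K'$. ∎

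### 5.2 Records

Let $B$ be connected and $\varepsilon$-tame, and let $\kappa$ be as in Proposition 2. Define

$$k:=\lceil2\kappa/\varepsilon\rceil,\qquad d:=k+2,\qquad \kappa^*:=\kappa k^d,$$

$$b_i:=\sum_{j=i+1}^d b_j+\kappa^*+\kappa(dk+\kappa^*)\qquad(i=d,d-1,\dots,1).$$

A *record* of height $h\in\{0,\dots,d\}$ for a set $C$ is a chain $V\cup E=C_0\supseteq\dots\supseteq C_h=C$ together with *levels* $(Z_i,O_i,A_i)$, $i\in[h]$, such that:

- $Z_i$ is a union of basic sets, $O_i\subseteq C_{i-1}$, and $A_i$ is a component of $C_{i-1}\setminus Z_i$;
- $C_i=\operatorname{hull}(C_{i-1},O_i,A_i)$;
- $\|Z_i\|+\kappa|O_i|\le b_i$, and $|O_i|\le k$ if $i<h$.

We put $O_0:=\emptyset$. A record is determined by a constant number of vertices, so there are polynomially many records. A record *respects* $I\subseteq V$ if $Z_i\cap C_i\subseteq V\setminus I$ for all $i\in[h]$.

Let $W_i:=W(C_{i-1},O_i,A_i)$. We call its components the *regions* of level $i$; there are at most $|O_i|$ of them. Since $W_i$ is anticomplete to $C_i$, the regions of all levels are anticomplete to each other and to $C$. By (4),

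$$N(C_i)\cap C_{i-1}\subseteq N(W_i)\cap Z_i.\tag{5}$$

Consequently, for every connected $A\subseteq C$ and every $i\in[h]$,

$$O_i\cup\dots\cup O_h\subseteq O\subseteq C_{i-1}\quad\Longrightarrow\quad\operatorname{hull}(C_{i-1},O,A)\subseteq C.\tag{6}$$

Indeed, $W(C_{i-1},O,A)$ then contains $W_i,\dots,W_h$, whose neighborhoods cover $N(C)\cap C_{i-1}$.

**Theorem 4.** *Fix $\varepsilon>0$. There is a polynomial-time algorithm that, given a connected bipartite graph $B$, lists a family of splits that is complete whenever $B$ is $\varepsilon$-tame.*

*Proof.* Suppose that $B$ is $\varepsilon$-tame. Fix $I\subseteq V$ and a set $C$ with $|C|\ge2$ that has a record respecting $I$. Among these records, choose one with $(h,|O_h|)$ lexicographically minimal. We construct a split of $C$ that agrees with $I$, and in which every part is a single vertex or has a record respecting $I$.

There are three cases. In each, we choose a set $Z$ that is admissible for $C$ and $I\cap C$, and put $J:=Z\cap I\cap C$. We then choose a set $Q\subseteq C$ consisting of $Z\cap C$ and possibly further nodes outside $I$. Let $\mathcal A$ be the set of components of $C\setminus Q$ with at least two vertices. For each $A\in\mathcal A$, we define a hull $\hat A\subseteq C$ and give a record for it.

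*Case 1: $|O_h|\le k$ and $h<d$. We add a level.*

Let $u$ be a node of $I\cap C$ if there is one, and any edge in $C$ otherwise. Put $Z:=\Gamma(u)$, $Q:=Z\cap C$, and $\hat A:=\operatorname{hull}(C,\{u\},A)$. Appending the level $(Z,\{u\},A)$ gives a record for $\hat A$. Since $u\notin N[A]$, we have $u\notin\hat A$.

*Case 2: $|O_h|>k$. We reduce the number of regions of the last level.*

By minimality, $O_h$ consists of exactly one vertex from each region of level $h$. Apply Proposition 2 to these $r=|O_h|$ regions, with $M:=N[C]\cap C_{h-1}$, to obtain $Z,X,U$. Put

$$Q:=(Z_h\cup Z)\cap C,\qquad \hat A:=\operatorname{hull}(C_{h-1},O_h\cup U,A).$$

By (5), $A$ is a component of $C_{h-1}\setminus(Z_h\cup Z)$. By (6), $\hat A\subseteq C$.

Let $A^+$ be the component of $M\setminus X$ that contains $A$. Let $O_A$ consist of $U$ and the vertices of $O_h$ whose regions touch $A^+$. By Proposition 2(b), $|O_A|\le(1-\varepsilon)r+2\kappa<r$.

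**Claim 2.** $\hat A=\operatorname{hull}(C_{h-1},O_A,A)$.

*Proof of claim.* Let $W:=W(C_{h-1},O_A,A)$ and $W':=W(C_{h-1},O_h\cup U,A)$, so that $W\subseteq W'$. By (4), it suffices to show that $N(W')\cap C_{h-1}\subseteq N[W]$.

Let $R'$ be a component of $W'$ not contained in $W$, and let $x\in N(R')\cap C_{h-1}$. Then $x\in N(A)$. The set $R'$ contains a vertex of $O_h$, which lies outside $C$. Follow a path from $x$ through $R'$ toward this vertex, and stop at the first vertex $y\notin C$, possibly $y=x$. The resulting path $P$ lies in $M$. By (5), $y$ has a neighbor in some region $R$ of level $h$.

If $P$ avoids $X$, then $P\subseteq A^+$. Hence $R\subseteq W$ and $y\in N[W]$. If $P$ meets $X$, then it meets $N[W]$ by Proposition 2(a), since $U\setminus N[A]\subseteq W$. So $P$ meets $N[W]$ in both cases. As $P\setminus\{x\}\subseteq R'$ is anticomplete to $W$, we conclude that $x\in N[W]$. ⋄

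Replace level $h$ by $(Z_h\cup Z,O_A,A)$. The quantity $\|Z_h\|+\kappa|O_h|$ does not increase, so this is a record for $\hat A$.

*Case 3: $|O_h|\le k$ and $h=d$. We merge levels.*

For every choice of one region from each of the levels $1,\dots,d-1$, apply Proposition 2 to the chosen regions with $M:=N[C]$. Let $Z$ be the union of the resulting admissible sets. Then $\|Z\|\le\kappa^*$ and $|J|\le\kappa^*$.

Let $A^*$ be a component of $C\setminus Z$ with at least two vertices. Since $(1-\varepsilon)(d-1)+\kappa<d-1$, Proposition 2(b) shows that every choice contains a region $R$ with $N(A^*)\cap N(R)\subseteq Z$. If each level had a region violating this inclusion, these regions would form a choice without such an $R$. Hence there is $i<d$ with

$$N(A^*)\cap N(W_i)\subseteq Z.\tag{7}$$

Let $i(A^*)$ be the smallest such $i$. Let $Q$ consist of $Z\cap C$ and, for each $A^*$, the sets $A^*\cap Z_j$ with $j>i(A^*)$. For $A\in\mathcal A$ with $A\subseteq A^*$ and $i=i(A^*)$, put

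$$Z':=Z\cup Z_{i+1}\cup\dots\cup Z_d,\qquad O':=J\cup O_i\cup\dots\cup O_d,\qquad \hat A:=\operatorname{hull}(C_{i-1},O',A).$$

By (6), $\hat A\subseteq C$.

We check that $A$ is a component of $C_{i-1}\setminus Z'$. It avoids $Z'$, and its neighbors in $C$ lie in $Z'$. Any other neighbor $x\in C_{i-1}$ lies in $N(C_j)\cap C_{j-1}$ for some $j\ge i$. If $j>i$, then $x\in Z_j$ by (5). If $j=i$, then $x\in Z$ by (5) and (7).

Thus $Z_i$ is no longer needed. Replace the levels $i,\dots,d$ by the single level $(Z',O',A)$. We have $\|Z'\|\le\kappa^*+\sum_{j>i}b_j$ and $|O'|\le dk+\kappa^*$. By the definition of $b_i$, this is a record for $\hat A$, of height $i<d$.

*The split.* In every case, $J$ is anticomplete to $A$ and is contained in the second argument of the hull. Hence $\hat A$ avoids $N[J]$. By (3), the new records respect $I$. Define

$$S:=Q\setminus\bigcup_{A\in\mathcal A}\hat A.$$

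Then $S\cap I=J$ and $S\cap E=N(J)\cap C$.

By Lemma 10, the maximal sets $\hat A$ are pairwise anticomplete. The lemma applies in Case 3 because $C_{i-1}$ and $O'$ both decrease with $i$. By (4), we have $N(\hat A)\cap C\subseteq Q$, so each remaining vertex of $C\setminus S$ is isolated in $C\setminus S$. Thus every component of $C\setminus S$ is a set $\hat A$ or a single vertex.

Finally, $S\ne\emptyset$. Otherwise $C=\hat A$ for some $A$, which is impossible in Case 1 and contradicts the choice of the record in Cases 2 and 3. So $(C,S,J)$ is the required split.

*The algorithm.* The triple $(C,S,J)$ can be computed, without knowing $I$, from the record and the sets $Z$, $U$, $J$. These are specified by a constant number of vertices. The algorithm tries all such data, and keeps each resulting triple that is well defined and is a split. It also lists all splits of single vertices. The set $V\cup E$ has a record of height zero, which respects every $I$. By induction on $|C|$, the family is complete. ∎

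*Proof of Theorem 2.* Apply Lemma 1 to the family of Theorem 4. Every finite number in the recursion for (BP) is a sum of distinct entries of $c$, so the algorithm is strongly polynomial. ∎

## 6 Hypergraphs with forbidden submatrices

We are now ready to prove our main result.

*Proof of Theorem 1, part 1.* Let $t$ exceed the number of vertices of both tripods, let $G\in\mathcal G$, and let $B:=B_G$. Any $t$ pairwise anticomplete induced copies of $T_t$ centered at nodes would contain the node-tripod. Any $t$ such copies centered at edges would contain the edge-tripod. Hence $B$ has no $2t$ pairwise anticomplete induced copies of $T_t$.

This has two consequences. First, $B$ has no induced $K^*_q$ when $q$ is large in terms of $t$. Second, by Lemma 2, the induced copies of $T_t$ form an $\alpha$-dense family, where $\alpha>0$ depends only on $t$. If there is no such copy, Theorems 2 and 3(a) apply directly, so assume that there is one.

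By Corollary 1, for each $I\subseteq V$ some $I$-set $Z$, formed by a bounded number of basic sets, meets every copy. Then $(V\cup E,Z,Z\cap I)$ is a split that agrees with $I$, and $|Z\cap I|$ is bounded. Its parts have no induced $T_t$, so they are $\varepsilon$-tame by Theorem 3(a).

List all splits $(V\cup E,Z,J)$ within these bounds on $\|Z\|$ and $|J|$. For each of their parts, add the splits given by Theorem 4. This takes polynomial time and produces a complete family, to which we apply Lemma 1. ∎

*Proof of Theorem 1, part 2.* Let $L\geq1$ bound the number of vertices of the members of $\mathcal F$. Start from the complete graph $K_p$. Replace each vertex by a path with $p-1$ vertices, attach the incident edges to distinct vertices of this path, and subdivide every edge $L$ times. Call the resulting graph $G_1$. Obtain the hypergraph $G_2$ from $G_1$ by replacing each node of degree three with three nodes, one for each of its edges, and adding these three nodes as a new edge. Both hypergraphs have $O(Lp^2)$ nodes and edges.

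Every induced subgraph of $B_{G_1}$ with at most $L$ vertices is a node-tripod, and every such subgraph of $B_{G_2}$ is an edge-tripod. Hence $\mathcal G$ contains $G_1$ for all $p$, or $G_2$ for all $p$. Let $G$ be this hypergraph.

For each edge $ij$ of $K_p$, mark one edge $f_{ij}$ of the corresponding subdivided path. For each unmarked edge $e$, the inequality

$$\sum_{v\in e}z_v-|e|\,z_e\ge0\tag{8}$$

is valid for $\mathrm{MP}_G$. It is tight at a point of $\mathcal S_G$ exactly when all nodes of $e$ have the same value. The unmarked edges form $p$ components. So the face on which all inequalities (8) are tight projects, through one node of each component and the edges $f_{ij}$, onto the Boolean quadric polytope of $K_p$. Every extended formulation of that polytope has at least $1.5^p$ inequalities ([22]; see also [17]). This gives the lower bound.

Finally, write a maximum cut instance on $p$ vertices in these coordinates, and subtract $p^2$ times the sum of the left-hand sides of (8). This is an equivalent instance of (BP) over $G$ with polynomially bounded coefficients. ∎

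The degrees of the polynomials in our construction are very large, and we have not tried to optimize them. The following example shows that they must grow with the forbidden matrices.

**Example 1.** Let $V$ consist of $k\ge2$ ordered blocks of $2^b$ nodes each. Let the edges be the unions of prefixes of two blocks, possibly empty, that have cardinality at least two. The edges containing a node also contain every earlier node of its block. So $G$ avoids the identity matrix of order $k+1$, which is both a node-tripod and an edge-tripod.

Let $x_i$ be the number of leading ones in block $i$. On $\mathcal S_G$, every function of a pair $(x_i,x_j)$ is affine in $z$. Writing each $x_i$ modulo $2^b$ in binary, we see that $\mathrm{MP}_G$ maps affinely onto the Boolean quadric polytope of $K_{kb}$. Since $n=O(k^24^b)$, every extended formulation has $n^{\Omega(k)}$ inequalities when $b\ge\log_2k$.

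For $\beta$-acyclic hypergraphs, polynomial-size formulations also exist when variables may be complemented inside the products [15]. Our argument uses the fact that a node of value zero determines all edges containing it, and it does not cover that setting. We leave open whether Theorem 1 holds with arbitrary complementations.
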